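# Can Agents Explore Without Planning? A Tight Law for Curious Walking in Incoherent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy Inference Model (GIM) of Sun and Huang learns MDPs whose dynamic matrices are low-rank and incoherent. It explores by β-curious walking, a randomly perturbed one-step rule, and its analysis charges a cost linear in the diameter $D$. We determine the true worst-case cost. For rank $r$, condition number $\kappa$ and incoherence $\mu_1$, let $\Lambda=\mu_1^2r\kappa^2/(\kappa^2+r-1)$. The cost is at most
$$D^{\lfloor\Lambda\rfloor}\exp\big(O(\log D/\log\log D)\big).$$
Under explicit conditions on the parameters, we construct MDPs that force both factors for every choice of β. The sample complexity claimed for GIM therefore fails, already at rank one, but a polynomial bound survives. The upper bound follows from a general coverage theorem: ε-greedy exploration takes polynomial time in every time-homogeneous MDP with bounded pushforward coverability and a bounded number of actions.

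**Keywords:** Exploration; Incoherence; Hitting times; Lower bounds

## 1 Introduction

A reinforcement learning (RL) agent has to reach a state before it can learn anything there. Algorithms such as $E^3$ [2] and RMax [3] reach unfamiliar states by planning repeatedly. Random perturbation of actions is much cheaper, but it can take exponential time [5].

Sun and Huang [1] proposed to obtain both kinds of efficiency from spectral structure. Their algorithm GIM explores with a local rule, completes the model by matrix completion, and plans only once. Their analysis assumes that the rule finds an unknown state-action pair about every $D$ steps. This raises three questions:

- *Validity.* Can the local rule keep up with a shortest-path policy?
- *Structure.* Incoherence was assumed for the sake of matrix completion. Does it also help the agent move?
- *Room for improvement.* Would different tuning, or a better greedy action, change the answer?

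An example shows the difficulty. Arrange $k$ pools of states along a river. A safe action keeps the agent in its pool and advances it with probability of order $1/D$. Other actions risk a return to the start. A careful agent crosses in $O(D)$ steps. An agent that sometimes acts randomly must pass all the barriers in quick succession, which takes about $D^k$ steps. We show that, up to a subpolynomial factor, incoherence allows nothing worse.

The contributions are the following:

- We prove **a polynomial coverage bound for randomly perturbed exploration**, with explicit constants and no dependence on the number of states (Theorem 1).
- We find **the exact exponent of β-curious walking**, together with the order of the subpolynomial correction (Theorems 2 and 3). The lower bound extends to every agent with a fixed rate of random actions, even one that knows the MDP.
- We **disprove the sample complexity stated for GIM and give a corrected bound** for the case where all pairs are explored (Corollary 4).

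## 2 Related Work

### 2.1 RL Algorithms

**Exploration by planning.** Tarbouriech et al. [4] collect $B$ prescribed samples in $\tilde O(BD+D^{3/2}S^2A)$ steps by repeatedly solving shortest-path problems. The exploration lemma of [1] claims the same leading term without planning.

**Random exploration.** Combination locks give exponential lower bounds [5], and Xiao et al. [6] obtain such bounds for passively chosen logging policies. Liu and Brunskill [7] give sufficient conditions for a random walk to cover an MDP quickly. Dann et al. [8] bound the coverage ratio of ε-greedy at horizon $H$ by $A\delta_P^H/\varepsilon$, where $\delta_P$ bounds the ratio between the transition probabilities of two actions. This is exponential in $H$ for any fixed $\delta_P>1$. To our knowledge, no polynomial bound had been proved for incoherent MDPs.

**Coverability.** The quantity $\sum_x\max_{s,a}p(x|s,a)$ is known as pushforward coverability and is used to analyze directed exploration [10]. We show that its integer part is the exponent of undirected exploration.

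### 2.2 Spectral Methods

**Matrix completion and RL.** Work after [1] obtains sample complexity nearly linear in $S+A$ for low-rank value matrices [12, 13]. It uses a simulator, so navigation is free.

**Low-rank transition models.** The closest technique is that of Dann et al. [9]. For transition matrices of rank $d$, they use the Cayley–Hamilton theorem to extrapolate from $3d$ steps to $h$ steps, amplifying errors by $2d(16eh/d)^{2d}$. Their lower bound uses a slowly advancing lock, which is also the mechanism behind our pools. In the setting of [1] the transition matrix can have full rank $S$, so that extrapolation does not help. We use classical determinant estimates for Hilbert–Schmidt operators [14] and Hadamard's three-circles theorem instead.

## 3 Notations and Problem Setup

### 3.1 Notations for RL

An MDP has $S$ states, $A$ actions, time-homogeneous transitions $p(x|s,a)$, and rewards in $[0,1]$. Episodes have $H$ steps, and the value of a policy is its expected average reward. The diameter is at most $D$ if any state can be reached from any other in at most $D$ expected steps. As in [1], we assume $D<H$. We take $D$ to be an integer.

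Fix an integer $m\ge1$ and $\rho\in(0,1]$. A state-action pair is *known* once it has been tried $m$ times. A state is *ρ-known* once $\lceil\rho A\rceil$ of its pairs are known, which requires at least $m_\rho=m\lceil\rho A\rceil$ steps there. The *exploration time* $T_\rho$ is the number of steps until every state is ρ-known.

**Definition 1 (β-curious walking [1]).** With probability β, play a uniformly random action. Otherwise take a *greedy step*:

- At a state that is not ρ-known, play the most-tried unknown action.
- At a ρ-known state, play an action of largest *score*. The score is the empirical probability of moving to a state that is not ρ-known, and is zero for an untried action.

Ties are left unspecified in [1]. Our upper bound allows any tie rule. Our lower bound assumes that ties are broken uniformly at random or in favor of the first action.

**Definition 2 (Dithering).** An agent is *β-dithering* if, after every history, it plays each action with probability at least $\beta/A$.

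This includes β-curious walking and ε-greedy with $\varepsilon=\beta$.

### 3.2 Notations for Spectral Methods

The *dynamic matrices* are the $S\times A$ matrices $M^x(s,a)=p(x|s,a)$, together with the matrix of mean rewards. We use the normalization of [11], from which [1] takes its definition.

**Definition 3 (Incoherent MDP).** Fix $(r,\kappa,\mu_0,\mu_1)$. Write a nonzero matrix of rank $r'$ as $M=U\Sigma V^\top$, with $U^\top U=SI$, $V^\top V=AI$ and $\Sigma_1\ge\dots\ge\Sigma_{r'}>0$. An MDP is *incoherent* if every nonzero dynamic matrix satisfies, for all $s,a$,
$$r'\le r,\qquad \Sigma_1/\Sigma_{r'}\le\kappa,\qquad \|U_s\|^2,\|V_a\|^2\le\mu_0r',\qquad |M(s,a)|\le\mu_1\sqrt{r'}\,\Sigma_1 .$$

Logarithms are natural. Throughout,
$$\Lambda=\frac{\mu_1^2r\kappa^2}{\kappa^2+r-1},\qquad k=\lfloor\Lambda\rfloor,\qquad \psi(h)=\exp\Big(\frac{\log h}{\log\log h}\Big).$$
Thus $\Lambda=\mu_1^2$ when $r=1$ or $\kappa=1$. For $h\ge16$, the function $\psi(h)=h^{o(1)}$ is increasing and lies in $[e^e,h]$.

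## 4 Motivations

**Why should incoherence help exploration?** It limits how much probability can be directed at different places.

**Lemma 1.** *An incoherent MDP satisfies*
$$\sum_x\max_{s,a}p(x|s,a)\le W,\qquad p(x|s,a)\le\frac KA\sum_{a'}p(x|s,a')\tag{1}$$
*with $W=\Lambda$ and $K=\mu_0r$.*

A set in which the agent can linger contributes almost 1 to the first sum. So there is room for only $\lfloor W\rfloor$ disjoint pools.

**Are pools the only obstacle?** No. A path of $\ell$ transitions, each of probability $o(1/\ell)$, contributes almost nothing to the sum. Such a path is compatible with diameter $D$ when $\ell$ is a small multiple of $\log D/\log\log D$. A dithering agent can lose a constant factor on each transition, which costs a power of $\psi(D)$.

## 5 The River MDP

The construction combines the two obstacles. It requires
$$\mu_1>1,\qquad \Lambda\notin\mathbb Z,\qquad \Lambda>\max\{r,2\},\qquad \mu_0\ge\max\{\Lambda,2\kappa^2\}.\tag{2}$$
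For example, $r=\kappa=1$ and $\mu_0=\mu_1^2=2.1$ qualify. Let $A$ and $D$ be large, and let $\log D\le S\le D^{1/3}$.

### 5.1 Actions and States

If $\kappa=1$, replace $r$ by 1, which leaves Λ unchanged. Take $\kappa'=1$ if $r=1$, and $\kappa'\in[1,\kappa)$ otherwise. Put
$$\alpha_0=\frac{\kappa'^2}{\kappa'^2+r-1},\qquad \alpha_1=\dots=\alpha_{r-1}=\frac1{\kappa'^2+r-1}.$$
Since $k<\Lambda$, we can choose $\kappa'$ and $\eta\in(0,1/4]$ so that
$$k<\mu_1^2\,r\,\alpha_0(1-\eta)^2.\tag{3}$$

Split the actions into groups $j=0,\dots,r-1$ of sizes $\alpha_jA+O(1)$. Exactly one action in each group is *safe*. The first action of the MDP is unsafe.

Let $\ell=\lfloor\log D/(4\log\log D)\rfloor-1$. The *exceptional states* are the initial state $o$, states $e_1,\dots,e_{r-1}$, and states $g_0,\dots,g_\ell$. Split the other states as evenly as possible into blocks $X_1,\dots,X_k$. Define:

- the *pools* $\mathcal P_i=\{e_i\}$ for $i<r$, $\mathcal P_i=X_i$ for $r\le i<k$, and $\mathcal P_k=\{g_0\}$;
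- the *rapids* $g_1,\dots,g_\ell$;
- the *lake* $Z=X_k\cup X_1\cup\dots\cup X_{r-1}$.

States of $\mathcal P_i$ have *level* $i$. The state $o$ has level 1, and the rapids and lake have level $k$.

For $s\in X_t$, define the *destination* $d(s,j)\in\{1,\dots,k\}$ by $d(s,j)\equiv t-j\pmod k$. For exceptional $s$, let $d(s,j)$ be the level of $s$. A destination never exceeds the level of $s$, and some group attains that level. When $r=1$, the destination is always the level.

### 5.2 Transitions and Rewards

Set $q=4k/D$ and $\xi=(|Z|q)^{1/(\ell+1)}$. For large $D$ we have $|Z|q\le D^{-1/2}$. Hence $\xi\le(\log D)^{-2}$ and $(\ell+2)\xi\to0$.

An unsafe action sends the agent to $o$ with probability η. If this does not happen, or if the action is safe, the move from $s$ under group $j$ is as follows. A move to a set goes to a uniformly random element.

| Case | Move |
|---|---|
| $d(s,j)=i<k$ | to $\mathcal P_{i+1}$ with probability $q$, otherwise to $\mathcal P_i$ |
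| $s=g_t$, $t<\ell$ | to $g_{t+1}$ with probability ξ, otherwise to $g_0$ |
| $s=g_\ell$ | to $Z$ with probability ξ, otherwise to $g_0$ |
| $s\in Z$, $d(s,j)=k$ | to each of $g_1,\dots,g_\ell,Z$ with probability ξ, otherwise to $g_0$ |

The reward is 1 if $d(s,j)=k$, and 0 otherwise.

The last row keeps the dynamic matrices of the rapids incoherent. It gives each $g_t$ a constant fraction of all states as predecessors. It creates no shortcut, because those predecessors lie beyond the rapids.

## 6 Theoretical Analysis on Complexities

### 6.1 Coverage

**Theorem 1 (Coverage by dithering).** *Consider any finite MDP satisfying (1), and put $\Delta=\lfloor W\rfloor+1-W$. Let $h\ge16$, $\epsilon\ge h^{-2}$ and $0<\beta\le1$. Suppose some policy started at $s$ reaches a set $G$ within $h$ steps with probability at least ε. Then every β-dithering agent started at $s$ reaches $G$ within $L=\lceil32W\log h\rceil$ steps with probability at least*
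$$\Delta\,\epsilon\,h^{-\lfloor W\rfloor}\,\psi(h)^{-23W\log(2K/\beta)}.$$

**Remark.** The theorem assumes no rank, reversibility or diameter bound, and $K=A$ is always valid. If the $SA\times S$ transition matrix has rank $d$, then $W=d$ is valid. Indeed, by Cramer's rule every row is a combination of $d$ rows of maximal volume, with coefficients in $[-1,1]$.

*Proof Sketch.* Let $F(z)=\mathbb Ez^\tau$ for the hitting time τ of a good stationary policy. We know that $F$ is large at $1-1/h$, and we need a lower bound at a point of order $\beta/K$. Multiplying $F$ by a determinant gives a polynomial whose growth is bounded independently of $S$. The multiplication costs only $h^{-\lfloor W\rfloor}$, because at most $\lfloor W\rfloor$ eigenvalues can be near 1. The three-circles theorem then carries the bound inward. Appendix A gives the full proof.

### 6.2 Exploration Complexity

From now on, constants may depend on $(r,\kappa,\mu_0,\mu_1)$.

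**Theorem 2 (Upper bound).** *Fix $0<\beta<1$. There is a constant $C$ such that, for all large $D$ and every incoherent MDP of diameter at most $D$, β-curious walking satisfies*
$$T_\rho\le\big(m_\rho+\log(S/\delta)\big)\,D^k\,\psi(D)^C$$
*with probability at least $1-\delta$.*

**Theorem 3 (Lower bound).** *Assume (2). There is $c>0$ such that the following holds for all large $A,D$ and all $S\in[\log D,D^{1/3}]$. The river MDP is incoherent and has diameter at most $D$. Moreover, for all $H,m,\rho$:*

*(a) For every $\beta\in[0,1]$, β-curious walking has $T_\rho\ge c\,m_\rho D^k\psi(D)^c$ with probability at least $1/2$.*

*(b) Every β-dithering agent, even one that knows the MDP, has $T_\rho\ge c\,m_\rho\,\beta^{k-1}D^k\psi(D)^{c\beta}$ with probability at least $1/2$.*

**Remark.** Under (2), the worst-case median exploration time for fixed $0<\beta<1$ and $S$ in this range is therefore
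$$m_\rho\,D^{\lfloor\Lambda\rfloor}\exp\big(\Theta(\log D/\log\log D)\big).$$
The power of β in (b) is also optimal; see Appendix A.4.

*Proof Sketch.* Theorem 2 applies Theorem 1 to consecutive blocks of $O(\log D)$ steps. For Theorem 3 we compare the flow into each level with the flow back to $o$. Each level then receives an $O(1/D)$ fraction of the time spent at the previous one. The steps at which curiosity guides the agent are too few to change this. The full proofs are in Appendices A and B.

*Comparison with GIM's analysis.* The exploration lemma of [1] claims $O(\rho mSAD)$ steps at fixed β and confidence. When $\Lambda<2$, Theorem 2 confirms nearly linear dependence on $D$ and replaces the factor $S$ by $D^{o(1)}$. Under (2), linear dependence is false. The faulty step in [1] treats the diameter as a bound on the hitting time of the walk itself.

### 6.3 Sample Complexity

With $\rho=1$, GIM walks until time $T_1$ and then follows an optimal policy of the empirical MDP.

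**Corollary 4 (Sample complexity of GIM).** *Fix $0<\beta<1$, let $\rho=1$, and let $D$ be large. There are constants $c,C>0$ such that:*

*(a) If $m\ge CH^2\epsilon^{-2}(S+\log(SA/\delta))$ with $\epsilon,\delta\in(0,1)$, then on every incoherent MDP of diameter at most $D$, with probability at least $1-\delta$, GIM is ε-optimal in all but $mAD^k\psi(D)^C/H$ episodes.*

*(b) On the river MDP with $D<H\le D^{3/2}$, with probability at least $1/2$, GIM fails to be $\frac12$-optimal in at least $c\,mAD^k\psi(D)^c/H$ episodes.*

*Comparison with the stated bound.* Take $A=S$ and $\epsilon=1/2$. The main theorem of [1] allows $\rho=1$, prescribes $m$ of order $SH^2$, and claims $O(S^3HD)$ suboptimal episodes. Part (b) gives $\Omega(S^2HD^k)$. The ratio is of order $D^{k-1}/S\ge D^{2/3}$, so that theorem is false. Its assumption on estimation noise is irrelevant here, since these episodes precede planning.

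For $\rho<1$, the pseudocode of [1] stops when $\rho SA$ pairs are known in total, possibly before $T_\rho$. By (8) below, a walk with fixed $\beta>0$ that stops after $o(D^k/S)$ steps has probably never entered the lake. A constant fraction of the rows of every dynamic matrix is then entirely unobserved.

## 7 Conclusion

Incoherence makes exploration without planning polynomial, and the degree of the polynomial is $\lfloor\Lambda\rfloor$. Tuning β does not lower this degree for curious walking. Improving the greedy action does not lower it while the rate of random actions stays fixed. The upper bound holds for all parameters, but we have not determined the exact exponent outside (2), for example at integer Λ. The best constant in the exponent of ψ is also open.

## Appendix A. Proof Details of Theorems 1 and 2

### A.1 Incoherence and Determinants

*Proof of Lemma 1.* Let $M=M^x\ne0$ have rank $r'$, largest entry $w(x)$ and mean entry $\nu(x)$. Its mean squared entry is
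$$\sum_i\Sigma_i^2\ge\Sigma_1^2\big(1+(r'-1)/\kappa^2\big).$$
By nonnegativity, this mean square is at most $w(x)\nu(x)$. Therefore
$$w(x)^2\le\mu_1^2r'\Sigma_1^2\le\frac{\mu_1^2r'\kappa^2}{\kappa^2+r'-1}\,w(x)\nu(x)\le\Lambda\,w(x)\nu(x).$$
Since $\sum_x\nu(x)=1$, we get $\sum_xw(x)\le\Lambda$.

A row of $M$ has the form $f=Vy$, so
$$\|f\|_\infty^2\le\mu_0r\|y\|^2=\frac{\mu_0r}{A}\sum_af(a)^2\le\|f\|_\infty\,\frac{\mu_0r}{A}\sum_af(a).$$
This gives the second inequality. ∎

The *mass* of a substochastic matrix $Q$ is $\sum_x\max_sQ(s,x)$. In the next two lemmas, $W\ge1$, $h\ge16$ and $z_0=1-1/h$, and Δ and $L$ are as in Theorem 1.

**Lemma 2 (Determinant bounds).** *If $Q$ is substochastic with mass at most $W$, then*

*(a) $|\det(I-zQ)|\le\exp(W|z|+W|z|^2/2)$ for all $z\in\mathbb C$;*

*(b) $|\det(I-z_0Q)|\ge e^{-W}h^{-\lfloor W\rfloor}\max\{\Delta,1/h\}$.*

*Proof.* Let $\zeta_i$ be the eigenvalues of $Q$. Then $|\zeta_i|\le1$ and $0\le\operatorname{tr}Q\le W$. Choose numbers $w(x)>\max_sQ(s,x)$. The matrix with entries $Q(s,x)\sqrt{w(s)/w(x)}$ is similar to $Q$. Schur's inequality bounds $\sum_i|\zeta_i|^2$ by its squared Frobenius norm, so
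$$\sum_i|\zeta_i|^2\le\sum_sw(s)\sum_x\frac{Q(s,x)^2}{w(x)}\le\sum_sw(s).$$
Letting $w$ decrease to the column maxima gives $\sum_i|\zeta_i|^2\le W$.

Part (a) follows by applying $|1-y|\le\exp(-\operatorname{Re}y+|y|^2/2)$ to each $y=z\zeta_i$.

For $|y|<1$, the series $\log((1-y)e^y)=-\sum_{t\ge2}y^t/t$ gives
$$|(1-y)e^y|\ge(1-|y|)e^{|y|}\ge1-|y|^2.$$
Hence $|\det(I-z_0Q)|\ge e^{-W}\prod_i(1-z_0^2y_i)$, where $y_i=|\zeta_i|^2$. The logarithm of this product is concave on the polytope $\{0\le y_i\le1,\ \sum_i y_i\le W\}$, so it is minimized at a vertex. A vertex has at most $\lfloor W\rfloor$ coordinates equal to 1, each contributing a factor of at least $1/h$. It has at most one other nonzero coordinate, equal to $W-\lfloor W\rfloor$, which contributes at least $\max\{\Delta,1/h\}$. ∎

### A.2 From Long Horizons to Short Ones

**Lemma 3 (Early hitting).** *Let $Q$ be substochastic with mass at most $W$. Let $\tau\in\{1,2,\dots,\infty\}$ be the step at which the chain started at $s$ is killed. Suppose $\mathbb Ez_0^\tau\ge\epsilon/3$, where $\epsilon\ge h^{-2}$. Then for $0<\theta\le1/2$ and $\omega=W\log(1/\theta)$,*
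$$\mathbb E\big[\theta^\tau\mathbf 1\{\tau\le L\}\big]\ge\Delta\,\epsilon\,h^{-\lfloor W\rfloor}\psi(h)^{-23\omega}.$$

*Proof.* Let $b=\mathbf 1-Q\mathbf 1$, and let $\mathbf e_s$ be the coordinate vector of $s$. For $|z|<1$,
$$F(z)=\mathbb Ez^\tau=z\,\mathbf e_s^\top(I-zQ)^{-1}b.$$
The matrix $Q'=Q+b\mathbf e_s^\top$ is stochastic and has mass at most $W+1\le2W$. By the matrix determinant lemma, the polynomial
$$\Phi(z)=\det(I-zQ)-\det(I-zQ')$$
equals $F(z)\det(I-zQ)$ for $|z|<1$.

Write $\|\Phi\|_t=\max_{|z|=t}|\Phi(z)|$, and put $R=\sqrt{\log h}>1$. We apply Lemma 2 on three circles. The first line below also uses that $F$ has nonnegative coefficients, and the second uses the maximum principle.
$$\begin{aligned}
\|\Phi\|_\theta&\le e^WF(\theta),\\
\|\Phi\|_1&\ge|\Phi(z_0)|\ge\tfrac\epsilon3e^{-W}h^{-\lfloor W\rfloor}\max\{\Delta,1/h\}\ge h^{-6W},\\
\|\Phi\|_R&\le2\exp(2WR+WR^2)\le h^{4W}.
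\end{aligned}$$

Hadamard's three-circles theorem states that $\log\|\Phi\|_t$ is convex in $\log t$. With $u=\log(1/\theta)/\log R$, it gives
$$\|\Phi\|_\theta\ge\|\Phi\|_1\Big(\frac{\|\Phi\|_1}{\|\Phi\|_R}\Big)^u\ge\|\Phi\|_1\,h^{-10Wu}=\|\Phi\|_1\,\psi(h)^{-20\omega}.$$
Thus
$$F(\theta)\ge e^{-W}\|\Phi\|_1\,\psi(h)^{-20\omega}.\tag{4}$$

Since $\omega\ge W\log2$, (4) implies $F(\theta)\ge h^{-7W-20\omega}\ge h^{-31\omega}$. Times $\tau>L$ contribute at most $\theta^L\le h^{-32\omega}\le F(\theta)/2$. The required expectation is therefore at least
$$F(\theta)/2\ge\tfrac16e^{-2W}\Delta\,\epsilon\,h^{-\lfloor W\rfloor}\psi(h)^{-20\omega}.$$
Finally, $6e^{2W}\le\psi(h)^{3\omega}$ because $\psi(h)\ge e^e$. ∎

*Proof of Theorem 1.* Condition (1) forces $W,K\ge1$. Assume $s\notin G$, and let τ be the hitting time of $G$. The given policy has $\mathbb Ez_0^\tau\ge\epsilon z_0^h\ge\epsilon/3$. Maximizing $\mathbb Ez_0^\tau$ is a finite discounted control problem, so some deterministic stationary policy π does at least as well. Its transition matrix on the complement of $G$ has mass at most $W$.

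Put $\theta=\beta/(2K)$. After any history ending at $y$, a dithering agent moves to $x$ with probability at least
$$\frac\beta A\sum_ap(x|y,a)\ge\theta\,p(x|y,\pi(y)).$$
Multiplying along paths, it reaches $G$ within $L$ steps with probability at least $\mathbb E_\pi[\theta^\tau\mathbf 1\{\tau\le L\}]$. Apply Lemma 3. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *Under curious walking, a state is ρ-known after at most $m_\rho$ greedy steps there.*

*Proof.* Cap the state's action counts at $m$, and add the $\lceil\rho A\rceil$ largest. This sum never decreases, and it equals $m_\rho$ exactly when the state is ρ-known. Before then, playing the most-tried unknown action increases it by one. ∎

Fix a state $x$. By Markov's inequality, from any state some policy reaches $x$ within $2D$ steps with probability at least $1/2$. Apply Theorem 1 with $W=\Lambda$, $K=\mu_0r$, $h=2D$ and $\epsilon=1/2$. Its probability bound is some $p_0\ge D^{-k}\psi(D)^{-O(1)}$. For large $D$ we have $L+1\le H$.

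Cut each episode into blocks of $L+1$ steps, discarding at most half of the episode. Given the past, each block contains a greedy step at $x$ with probability at least $(1-\beta)p_0$. By the Chernoff bound, after
$$n=\Big\lceil\frac{8(m_\rho+\log(S/\delta))}{(1-\beta)p_0}\Big\rceil$$
blocks there have been $m_\rho$ such steps, except with probability $\delta/S$. Lemma 4 and a union bound over $x$ give $T_\rho\le2n(L+1)$. ∎

### A.4 The Power of β

Let $C/D\le\beta\le1/2$ with $C$ large, and fix a target state. Let π be a stationary shortest-path policy, with hitting time τ and killed transition matrix $Q$. Consider the agent that follows π with probability $1-\beta$ and otherwise acts uniformly.

Put $n=\lfloor1/\beta\rfloor$, so that $(1-\beta)^n\ge1/4$. The matrix $Q^n$ has mass at most Λ, because multiplication on the left by a substochastic matrix does not increase column maxima. Its killing time is $\lceil\tau/n\rceil$. Apply Lemma 3 to $Q^n$ with $\theta=1/4$, $\epsilon=1/2$ and $h=\lceil2D/n\rceil$.

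A block of $nL+1\le D$ steps then hits the target with probability at least $h^{-k}\psi(h)^{-O(1)}$. So the expected hitting time is at most $\beta^{k-1}D^k\psi(D)^{O(1)}$. Visiting the states one at a time matches Theorem 3(b) up to a factor $D^{o(1)}$ when $m_\rho=1$ and $S=D^{o(1)}$.

## Appendix B. Proof Details of Theorem 3 and Corollary 4

Here $o(1)$ refers to $\min\{A,D\}\to\infty$, uniformly in $S,H,m,\rho$.

### B.1 Incoherence

The matrix $M^o$ has rank one and equals η outside $r$ zero columns. Both of its incoherence parameters tend to 1, so it satisfies Definition 3.

Now let $x\ne o$ have level $i$. Then $M^x=\gamma YB^\top$, with factors as follows.

- The scalar γ is $1/|\mathcal P_i|$ for a pool state, ξ for a state of the rapids, and $\xi/|Z|$ for a lake state.
- The entry $B(a,j)$ is zero unless $a$ is in group $j$. In that case it is 1 for the safe action and $1-\eta$ otherwise.
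- The product $\gamma Y(s,j)$ is the probability of moving to $x$ in the table of Section 5.2.

All entries of $Y$ lie in $[0,1]$. Outside the $o(S)$ exceptional rows,
$$Y(s,j)=\mathbf 1\{s\in X_{i+j}\}+o(1),$$
with block indices taken modulo $k$. These $r$ blocks are distinct because $r\le k$. Hence
$$Y^\top Y/S=I/k+o(1),\qquad B^\top B/A=(1-\eta)^2\operatorname{diag}(\alpha_j)+o(1).$$

It follows that $M^x$ has rank $r$. The numbers $\Sigma_t^2/\gamma^2$ are the eigenvalues of the product of these two matrices, so they tend to the numbers $(1-\eta)^2\alpha_j/k$. The condition number is 1 if $r=1$, and tends to $\kappa'<\kappa$ otherwise. By (3),
$$\frac{\max_{s,a}M^x(s,a)^2}{r\Sigma_1^2}\le\frac{k}{r\alpha_0(1-\eta)^2}+o(1)<\mu_1^2.$$
By (2),
$$\|U_s\|^2=Y_s(Y^\top Y/S)^{-1}Y_s^\top\le kr+o(1)<\mu_0r,$$
$$\|V_a\|^2\le\frac{\kappa'^2+r-1}{(1-\eta)^2}+o(1)<2\kappa^2r\le\mu_0r.$$
The reward matrix is handled in the same way, with $i=k$, $\gamma=1$, and η replaced by 0.

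### B.2 Diameter

Unsafe actions reach $o$ in $1/\eta$ expected steps. The *steady policy* plays the safe action of a group whose destination is the current level. From $o$ it reaches $g_0$ in $(k-1)/q$ expected steps.

Suppose the target lies in $\mathcal P_i$ with $i<k$. Each steady step at level $i$ hits it with probability $(1-q)/|\mathcal P_i|\ge q$, and leaves the level with probability $q$. A pass from $o$ therefore succeeds with probability at least $1/2$. Repeating passes takes at most $2/\eta+2(k-1)/q$ expected steps.

Suppose the target lies in the rapids or the lake. A steady excursion from $g_0$ hits it with probability at least $\xi^{\ell+1}/|Z|=q$, and has expected length at most 2. The target is therefore reached in at most $1/\eta+(k+1)/q$ expected steps.

For large $D$, both bounds are at most $4k/q=D$.

### B.3 Flow Inequalities

Join the episodes into one trajectory, regarding the last step of each episode as a move to $o$. Using the history before the action is chosen, we label each step *guided* or *exposed*. The labeling will ensure that an exposed step moves to $o$ with conditional probability at least λ.

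- In part (b), every step is exposed and $\lambda=\eta\beta/2$. This is valid because at least half of the actions are unsafe.
- In part (a) with $\beta\ge1/2$, every step is exposed and $\lambda=\eta/4$.
- In part (a) with $\beta<1/2$, again $\lambda=\eta/4$. A step is guided if it is not the last of its episode, and either its state is not ρ-known or some action has positive score. At any other non-final step all scores are zero, so the action is unsafe with probability at least $1/2$.

Fix $T$. Let $N(X)$ be the expected number of the first $T$ steps that are taken at states of $X$. Split it into exposed and guided parts, $N(X)=N_e(X)+N_g(X)$. Let $\mathcal L_i$ be the set of states at level $i$.

Every move from $\mathcal L_i$ to $o$, for $i\ge2$, is preceded by its own move from $\mathcal L_{i-1}$ to $\mathcal L_i$. Such an upward move has conditional probability at most $q$. Thus
$$\lambda N_e(\mathcal L_i)\le qN(\mathcal L_{i-1}).$$
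Iterating from $N(\mathcal L_1)\le T$ gives
$$N_e(\mathcal L_k)\le(q/\lambda)^{k-1}T+\sum_{i=2}^{k-1}(q/\lambda)^{k-i}N_g(\mathcal L_i).\tag{5}$$

From the pools, the lake can be entered only by a consecutive run $g_0,g_1,\dots,g_\ell,Z$. Put $\Gamma=\{g_0,\dots,g_{\ell-1}\}$, and distinguish two kinds of runs.

- The expected number of runs whose first $\ell$ steps are all exposed is at most $(1-\lambda)^\ell\xi^{\ell+1}N_e(\mathcal L_k)$.
- Any other run has a guided step in Γ. Starting with that step, it needs at least two transitions of probability at most ξ. The expected number of these runs is at most $\xi^2N_g(\Gamma)$.

Every step in the rapids or the lake moves to a pool or to $o$ with probability at least $1/2$. Each run therefore yields at most two lake steps in expectation. Since $\xi^{\ell+1}=|Z|q$,
$$N(Z)\le2|Z|q\,e^{-\lambda\ell}N_e(\mathcal L_k)+2\xi^2N_g(\Gamma).\tag{6}$$

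### B.4 Guided Steps Are Too Few

Guided steps occur only in part (a) with $\beta<1/2$. There each step is greedy with probability at least $1/2$. By Lemma 4, the expected total number of steps at a given state before it is ρ-known is at most $2m_\rho$.

For a set $X$, let $X^+$ consist of $X$ and its possible successors. Let $p_X$ be the smallest positive transition probability out of $X$. Consider a guided step at a ρ-known state of $X$. With probability at least $1/2$ it plays an action of positive score. So with probability at least $p_X/2$, the next step is taken at a state of $X^+$ that is not ρ-known. Consequently,
$$N_g(X)\le2m_\rho|X|+\frac{4m_\rho|X^+|}{p_X}\le\frac{6m_\rho|X^+|}{p_X}.$$

For the union of the levels below $k$, we have $p_X\ge q/(2S)$. For Γ, we have $p_\Gamma\ge\xi/2$ and $|\Gamma^+|=\ell+2$. Therefore
$$\sum_{i<k}N_g(\mathcal L_i)\le\frac{12m_\rho S^2}{q},\qquad N_g(\Gamma)\le\frac{12m_\rho(\ell+2)}{\xi}.\tag{7}$$

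In this case $q/\lambda\le1$, so the sum in (5) is $O(m_\rho S^2)$. Guided steps thus contribute
$$O\big(m_\rho|Z|S^2q+m_\rho(\ell+2)\xi\big)=o(m_\rho|Z|)$$
to (6), because $S\le D^{1/3}$. In all cases we obtain
$$N(Z)\le2|Z|\,q^k\lambda^{1-k}e^{-\lambda\ell}\,T+o(m_\rho|Z|).\tag{8}$$
The last term is absent when every step is exposed.

Making every lake state ρ-known requires $m_\rho|Z|$ steps in the lake. Take
$$T=\big\lfloor m_\rho\lambda^{k-1}q^{-k}e^{\lambda\ell}/8\big\rfloor.$$
By (8) and Markov's inequality, the whole lake is ρ-known by time $T$ with probability at most $1/4+o(1)\le1/2$. For large $D$ we have $e^{\lambda\ell}\ge\psi(D)^{\lambda/5}$. Substituting $q=4k/D$ and the values of λ proves Theorem 3. ∎

### B.5 Proof of Corollary 4

(a) Sample means form a reverse martingale, so Hoeffding's bound at sample size $m$ holds simultaneously for all sample sizes at least $m$. Take a union bound over the $SA$ pairs and the $2^S$ sets of next states. With probability at least $1-\delta/2$, every estimated transition law is within $\epsilon/(4H)$ in total variation, and every estimated reward is within $\epsilon/4$.

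Coupling trajectories shows that every policy's value is estimated within $\epsilon/2$, so the planned policy is ε-optimal. Only the $\lceil T_1/H\rceil$ exploration episodes remain. Theorem 2, with confidence $1-\delta/2$, bounds their number.

(b) The steady policy has value at least $1-(k-1)/(qH)\ge3/4$. Consider an episode that begins while some lake state is not yet 1-known. GIM keeps walking at least until it enters the lake.

Apply (5) and (8) to this single episode of the walk, conditionally on the past, with $T=H$, $\lambda=\eta\beta/2$ and all steps exposed. The expected fraction of steps at level $k$ is $O(1/D)$. The probability of entering the lake is $O(SH/D^k)=o(1)$. GIM's value in this episode is therefore $o(1)$, so it is not $\frac12$-optimal.

By Appendix B.4, with probability at least $1/2$ this applies to every episode that begins in the first $c\,mAD^k\psi(D)^c$ steps. ∎
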